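# Computing do-Shapley Values Without Querying Every Class

Claude

*Autonomous unpublished manuscript*

## Abstract

do-Shapley values attribute the outcome of a Structural Causal Model (SCM) to its $d$ features. The exact algorithm of Witter et al. (2026) queries the value function once for each of the $r$ irreducible sets of the causal graph, and $r$ can be exponential in $d$ even on trees. We ask how far this can be improved for strictly positive SCMs. With three states per feature it cannot be improved at all: every graph needs $r$ queries. With two states it can be improved exponentially. We give an exact algorithm that makes at most $1+3^\kappa d$ queries, where $\kappa$ is an efficiently computable graph parameter. As a consequence, the query complexity is $\Theta(d)$ on every bounded-degree layered graph, whatever its width and depth. We then show that long edges destroy this gain. For every $\epsilon>0$, there are planar graphs of bounded degree and treewidth two on which positive binary SCMs need $r^{1-\epsilon}$ queries. Finally, hard models are rare: on every graph, almost every finite-state SCM with $D$ parameters needs only $O(D\log d)$ queries.

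## 1 Introduction

A causal explanation should say how much each variable contributed to an outcome. Given an SCM with graph $G$, target $Y$ and an instance $\mathbf x$, the do-Shapley value (Heskes et al., 2020; Jung et al., 2022) answers this through the value function
$$\nu(S)=\mathbb E[Y\mid \mathrm{do}(S=\mathbf x_S)],\qquad S\subseteq[d].$$
Feature $i$ receives
$$\phi_i=\sum_{S\subseteq[d]\setminus\{i\}}p_{|S|}\,[\nu(S\cup\{i\})-\nu(S)],\qquad p_\ell=\frac1d\binom{d-1}{\ell}^{-1}.$$
Every evaluation of $\nu$ is a causal inference problem, so we want to make as few as possible.

The graph makes some evaluations redundant (Parafita et al., 2025). Witter et al. (2026) partition the coalitions into $r$ classes on which $\nu$ is constant, enumerate the classes efficiently, and compute $\phi$ with one query per class. To our knowledge, this is the best known bound for exact black-box computation. Every class has nonzero weight in some $\phi_i$, so the bound looks optimal.

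Distinct classes, however, need not have unrelated values. Suppose the features are binary and their distribution is strictly positive, as is usually assumed in causal identification. A feature that is left alone then sometimes takes the value that we cannot set. By combining queries linearly, we can simulate setting it. This produces linear relations among the class values. Their coefficients depend on the unknown model, but a few queries reveal enough about them.

The saving can be large. On the complete binary tree with $d=62$ features, there are more than $2\cdot10^{11}$ classes. Our algorithm recovers all of their values from at most $559$ queries.

We make three contributions.

**1. Exact Computation from Linearly Many Queries.** For every positive binary SCM, $\min\{r,\,1+3^\kappa d\}$ queries suffice, where $\kappa$ is the *ancestral degeneracy* of $G$ (Theorem 3.1). This is $O(d)$, which is optimal, when degrees are bounded and each edge spans a bounded number of layers. Examples are bounded-degree trees and unrolled dynamic Bayesian networks.

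**2. A Tight Lower Bound for Three States.** On every graph, positive SCMs with ternary features need all $r$ queries (Theorem 4.2). Here the algorithm of Witter et al. is exactly optimal.

**3. A Near-Tight Lower Bound for Long Edges.** Positive binary SCMs need $r^{k/(k+2)}$ queries on certain graphs of treewidth two and in-degree $k+3$ (Theorem 4.3). The hard model uses its second half to reweight its first half, which cancels the noise that positivity provides.

Section 5 extends the algorithm to confounded and mixed-type models, and proves the bound for almost every model.

### 1.1 Additional Related Work

Exact methods such as TreeSHAP (Lundberg et al., 2020) read the internals of the model. For black-box games, Uribarri and Matakos (2026) determine the cost of exactness to leading order when the interaction order is bounded. Our games can have interaction order $d$, even on trees.

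The closest query model is learning circuits by value injection (Angluin et al., 2009a). Angluin et al. (2009b) learn Boolean probabilistic circuits of constant fan-in and logarithmic depth, and show that their test-path method fails for three symbols. Angluin et al. (2008) identify shortcut edges as an obstacle for large alphabets. These results foreshadow both of our boundaries. Their learner, however, does not know the graph and may inject any value on a wire. Ours knows the graph, may set feature $j$ only to $x_j$, and faces arbitrary depth.

Querying a spanning set of rows is an idea from learning multiplicity automata (Beimel et al., 2000). On trees, our problem resembles learning read-once formulas (Bshouty et al., 1995). Our peeling order is modeled on graph degeneracy (Matula and Beck, 1983), and Theorem 5.2 is in the spirit of Sontag (2002).

## 2 Reformulating the Value Function

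The algorithm knows a DAG $G$ on $[d]\cup\{Y\}$ in which every feature is an ancestor of $Y$. It may query $\nu$ adaptively. Until Section 5, there are no latent confounders. Each mechanism is an arbitrary conditional distribution given the parents, and may ignore some of them. The target takes values in $[-1,1]$.

An SCM is *binary* if all features have two states. It is *positive* if all conditional probabilities of features are positive, and *$\eta$-positive* if they are at least $\eta$. We label states so that $\mathbf x=\mathbf 0$.

A feature is *free* if it is not intervened on. It is convenient to index values by the free set:
$$f(A)=\nu([d]\setminus A).$$
Let $A^\circ$ be the members of $A$ with a directed path to $Y$ inside $A\cup\{Y\}$. Then $f(A)=f(A^\circ)$. We call $A$ *live* if $A=A^\circ$.

We use the following facts from Witter et al. (2026). The live sets are the complements of their closed sets, so there are $r$ of them. The class of a live set $A$ is $\{S:\underline S\subseteq S\subseteq[d]\setminus A\}$, where the basis $\underline S$ consists of the features outside $A$ with a child in $A\cup\{Y\}$. Listing the live sets, and computing $\phi$ from their values, takes $r\cdot\mathrm{poly}(d)$ operations.

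**Definition 2.1 (Footprint).** For $j\in U\subseteq[d]$, the *footprint* $N(j,U)$ is the set of features in $U\setminus\{j\}$ that have a directed path in $G[U\cup\{Y\}]$ to a child of $j$. Paths of length zero count.

**Definition 2.2 (Ancestral Degeneracy).**
$$\kappa=\max_{\emptyset\ne U\subseteq[d]}\ \min_{j\in U}\ |N(j,U)|.$$

Greedy peeling computes $\kappa$. Start from $U_d=[d]$, let $j_t\in U_t$ minimize $|N(j,U_t)|$, and set $U_{t-1}=U_t\setminus\{j_t\}$. Each $N_t=N(j_t,U_t)$ has size at most $\kappa$. Conversely, given $U$, take the largest $t$ with $j_t\in U$. Then $U\subseteq U_t$, so $N(j_t,U)\subseteq N_t$. Hence $\kappa=\max_t|N_t|$.

We say $G$ has *lag* $L$ if its nodes can be given integer times so that every edge goes forward by between $1$ and $L$ steps. Layered graphs have lag $1$. With maximum in-degree $\Delta$ and maximum out-degree $\Delta_{\rm out}$,
$$\kappa\le\Delta_{\rm out}(\Delta+\Delta^2+\dots+\Delta^L).\tag{1}$$
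To see this, let $j$ be an earliest member of $U$. A path from $U$ to a child of $j$ has at most $L$ edges. Each child is therefore reached from at most $1+\Delta+\dots+\Delta^L$ nodes, one of which is $j$.

By contrast, every set of features sharing a time is irreducible, so $r$ is at least exponential in the width. For the complete binary tree of depth $h$, we have $\kappa\le2$, while $r_0=1$ and $r_h=(1+r_{h-1})^2$. The example in the introduction is $h=5$.

The main tool is a lemma that expresses the effect of freeing $j$ through queries in which $j$ is fixed. Let $N=N(j,U)$ and $O=U\setminus(N\cup\{j\})$. For $B\subseteq N$ and $R\subseteq O$, define the row vector
$$\rho_B(R)=\begin{cases}(1)&\text{if $j$ is a parent of }Y,\\ \big(f(C\cup R)\big)_{C\subseteq B}&\text{otherwise.}\end{cases}$$

**Lemma 2.3.** *In a positive binary SCM, for every $B\subseteq N$ there is a vector $\beta_B$ such that*
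$$f(\{j\}\cup B\cup R)=\langle\beta_B,\rho_B(R)\rangle\qquad\text{for all }R\subseteq O.$$

The same vector, with at most $2^{|B|}$ entries, serves all of the exponentially many sets $R$. The proof is in Appendix A.1.

## 3 Exactly Computing with Fewer Queries

Algorithm 1 adds features in reverse peeling order. Before step $t$, it knows $f$ on all subsets of $U_{t-1}$. It therefore knows every row $\rho_B(R)$ for the pair $(j_t,U_t)$, and can tell which queries will be informative.

> **Algorithm 1** `ExtendValues`
>
> **Input:** Graph $G$, query access to $\nu$. **Output:** $\phi$.
>
> 1. List the live sets, compute the peeling order, and query $f(\emptyset)$.
> 2. For $t=1,\dots,d$ and each $B\subseteq N_t$:
>    - Let $\mathcal R$ contain the sets $R\subseteq U_{t-1}\setminus N_t$ for which $\{j_t\}\cup B\cup R$ is live.
>    - Choose $R_1,\dots,R_s\in\mathcal R$ whose rows are a basis of $\mathrm{span}\{\rho_B(R):R\in\mathcal R\}$.
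>    - Query $y_i=f(\{j_t\}\cup B\cup R_i)$ for $i=1,\dots,s$.
>    - Find any $\hat\beta_B$ with $\langle\hat\beta_B,\rho_B(R_i)\rangle=y_i$ for all $i$.
>    - For each $R\in\mathcal R$, record $f(\{j_t\}\cup B\cup R)=\langle\hat\beta_B,\rho_B(R)\rangle$.
> 3. Compute $\phi$ from the recorded class values.

Correctness follows by induction on $t$. If the earlier values are correct, so are the rows. By Lemma 2.3, $\hat\beta_B-\beta_B$ is orthogonal to the chosen rows, and hence to every row in their span. So each recorded value is correct, even when $\hat\beta_B\ne\beta_B$. Every live subset of $U_t$ that contains $j_t$ is recorded in step $t$, and $f(A)=f(A^\circ)$ supplies the other subsets.

Step $t$ makes at most $\sum_{B\subseteq N_t}2^{|B|}=3^{|N_t|}$ queries, and no live set is queried twice. The linear algebra involves matrices with at most $r$ rows and $2^\kappa$ columns. We have proved the following.

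**Theorem 3.1.** *For every graph and every positive binary SCM, Algorithm 1 recovers the entire value function, and hence $\phi$, from at most $\min\{r,\,1+3^\kappa d\}$ queries. It uses $r\cdot2^{O(\kappa)}\mathrm{poly}(d)$ further arithmetic operations.*

On graphs of bounded treewidth, we can also avoid listing the classes.

**Corollary 3.2.** *Fix bounds on the degrees and the lag. On every graph within these bounds, the deterministic query complexity of computing $\phi$ exactly for positive binary SCMs is $\Theta(d)$. If the treewidth is also bounded, then $O(d)$ queries and $\mathrm{poly}(d)$ arithmetic operations suffice.*

The query bounds follow from (1), Theorem 3.1 and Proposition 4.4 below. Appendix A.2 proves the running time.

**Finite Precision.** The algorithm does not need infinitely precise answers.

**Proposition 3.3.** *Suppose the SCM is binary and $\eta$-positive, and each answer has error at most $\zeta$. A variant of Algorithm 1 with the same query bound returns each $\phi_i$ with error at most $2\zeta\,\big(3\cdot2^\kappa(2/\eta)^{\kappa^2}\big)^d$.*

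For fixed $\kappa$ and $\eta$, answers with $O(d+\log(1/\epsilon))$ bits thus give accuracy $\epsilon$. The proof is in Appendix A.3.

## 4 Lower Bounds

We now show that two states, short edges and positivity are each needed in Corollary 3.2. We use a standard indistinguishability argument. A *proper subcube* is a family of coalitions obtained by fixing the membership of one or more features.

**Lemma 4.1.** *Let $\nu_0,\dots,\nu_m$ be value functions with $\nu_\ell-\nu_0=\alpha_\ell\mathbb 1_{Q_\ell}$ for $\ell\geq1$. Suppose the $Q_\ell$ are disjoint proper subcubes and $|\alpha_\ell|\ge\alpha>0$. If an algorithm returns $\phi$ to within $\alpha4^{-d}$ in every coordinate, with probability at least $1-\delta$ on each of these games, then it makes at least $(1-2\delta)m$ queries in expectation on $\nu_0$.*

Appendix A.4 gives the proof. It remains to build SCMs with such value functions.

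**Three States.** A third state gives each feature a signed signal that no intervention can imitate. This lets us change the value of a single class.

**Theorem 4.2.** *Fix any graph $G$. Suppose an algorithm returns $\phi$ to within $12^{-d}$ in every coordinate, with probability at least $1-\delta$, on every $\frac16$-positive SCM on $G$ with ternary features. Then it needs at least $(1-2\delta)r$ queries. In particular, exact deterministic computation needs $r$ queries.*

The construction is in Appendix A.5.

**Long Edges.** Let $G_{n,k}$ be the folded ladder
$$\begin{array}{ccccccccc}
&&u_1&\to&u_2&\to&\cdots&\to&u_n\\
&&\downarrow&\searrow&\downarrow&\searrow&&\searrow&\downarrow\\
Y&\leftarrow&v_1&\leftarrow&v_2&\leftarrow&\cdots&\leftarrow&v_n
\end{array}$$
together with disjoint sets $I_1,\dots,I_n$ of $k$ source nodes each. Every node of $I_i$ points to $u_i$ and $v_i$. Thus $d=n(k+2)$, the in-degree is at most $k+3$, and the out-degree is at most $3$.

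Ignoring directions, we can build the graph from the edge $v_1u_1$ by repeatedly joining a new node to both ends of an edge, and finally attaching $Y$. So it is planar and has treewidth two.

**Theorem 4.3.** *Suppose an algorithm returns $\phi$ to within $16^{-d}$ in every coordinate, with probability at least $1-\delta>\frac12$, on every $\frac14$-positive binary SCM on $G_{n,k}$. Then the number of queries it needs is at least*
$$(1-2\delta)\,2^{dk/(k+2)}\ \ge\ (1-2\delta)\,r^{k/(k+2)}.$$

In the hard model, the upper path checks whether the interventions on the sources match a secret pattern. On its own, this check would leak the secret piece by piece, because noise can restart it anywhere. The lower path multiplies in a signed importance weight for each $u_i$, which cancels the noise. Because the ladder is folded, the result of the check reaches $Y$ only after passing through all of the weights. Appendix A.6 gives the proof.

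The direction of the fold matters. Reverse the lower path and attach $Y$ to $v_n$. Giving $I_i,u_i,v_i$ the times $i-1,i,i+1$ shows that the new graph has lag $2$. For fixed $k$, it needs only $O(d)$ queries and polynomial time. Yet it has the same undirected graph on the features, and at least $2^{kn}$ classes.

**Positivity.** Take a complete binary tree whose leaves have natural value $1$. For a secret bit pattern $b$, let deterministic AND gates test whether the leaves equal $b$. Then $\nu$ is the indicator of one coalition, which differs for each $b$. Lemma 4.1 with $\nu_0=0$ shows that exact computation needs at least $2^{d/2}$ queries, although $\kappa\le2$.

Finally, the following bound holds on every graph. With (1), it shows that Theorem 3.1 is within a polynomial of optimal on all layered graphs of bounded out-degree.

**Proposition 4.4.** *On every graph with maximum in-degree $\Delta$, exact deterministic computation of $\phi$ for positive binary SCMs needs at least $\max\{d,2^\Delta\}$ queries.*

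The proof is in Appendix A.7.

## 5 Generalizations

Algorithm 1 recovers the whole game. Banzhaf values, other semivalues and interaction indices of every order therefore cost no further queries.

**Confounders and Other State Spaces.** Now allow features with arbitrary state spaces, and mutually independent latent variables. Join two nodes by a bidirected edge when they share a latent parent.

For $j\in U$, work in $G[U\cup\{Y\}]$. Let $W$ be the smallest set that contains the children of $j$ and is closed under adding parents, bidirected neighbors, and children of non-binary features. Redefine $N(j,U)=W\setminus\{j,Y\}$, and use the row $(1)$ whenever $Y\in W$.

**Proposition 5.1.** *Suppose that, whenever the free set $C$ consists of binary features, all members of $C$ equal $1$ with positive probability. Then Theorem 3.1 holds with $\kappa$ computed from the redefined footprints.*

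**Almost Every Model.** Consider unconfounded SCMs in which feature $j$ has $q_j$ states. Their value functions are determined by the conditional probability tables and the conditional mean of $Y$. These have
$$D=\sum_{j}(q_j-1)\prod_{i\in\mathrm{pa}(j)}q_i+\prod_{i\in\mathrm{pa}(Y)}q_i$$
parameters. For bounded in-degree and state spaces, $D=O(d)$.

**Theorem 5.2.** *For every graph and all finite state spaces, there are coalitions $S_1,\dots,S_m$ with $m\le D(1+\log_2(d+1))$, and polynomials $P_0,\dots,P_d$, with the following property. Writing $y=(\nu(S_1),\dots,\nu(S_m))$, every model satisfies*
$$P_0(y)\,\phi_i=P_i(y)\qquad\text{for all }i\in[d],$$
*and $P_0(y)\ne0$ for Lebesgue-almost every parameter vector.*

The resulting rule is non-adaptive and never wrong. It abstains only when $P_0(y)=0$. This is a bound on queries alone: we do not give an efficient way to find the rule. Both results are proved in Appendix A.8.

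## Conclusion

One query per class is optimal on every graph once features have three states. For positive binary models, it is exponentially wasteful on wide layered graphs of bounded degree, and nearly optimal on folded ones.

These results concern exact or high-precision evaluations of $\nu$. At inverse-polynomial accuracy, sampling already needs only polynomially many queries. We have also not shown that $\kappa$ characterizes the binary query complexity of each individual graph. Finding such a characterization remains open.

## References

- Angluin, D., Aspnes, J., Chen, J., and Reyzin, L. Learning large-alphabet and analog circuits with value injection queries. *Machine Learning*, 2008.
- Angluin, D., Aspnes, J., Chen, J., and Wu, Y. Learning a circuit by injecting values. *JCSS*, 2009a.
- Angluin, D., Aspnes, J., Chen, J., Eisenstat, D., and Reyzin, L. Learning acyclic probabilistic circuits using test paths. *JMLR*, 10:1881–1911, 2009b.
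- Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
- Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., and Varricchio, S. Learning functions represented as multiplicity automata. *JACM*, 2000.
- Bshouty, N., Hancock, T., and Hellerstein, L. Learning arithmetic read-once formulas. *SIAM J. Computing*, 1995.
- Dechter, R. Bucket elimination: a unifying framework for reasoning. *Artificial Intelligence*, 1999.
- Heskes, T., Sijben, E., Bucur, I. G., and Claassen, T. Causal Shapley values. *NeurIPS*, 2020.
- Jung, Y., Kasiviswanathan, S., Tian, J., Janzing, D., Blöbaum, P., and Bareinboim, E. On measuring causal contributions via do-interventions. *ICML*, 2022.
- Kemper, G. A constructive approach to Noether's problem. *Manuscripta Mathematica*, 1996.
- Lundberg, S. M., et al. From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence*, 2020.
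- Matula, D. and Beck, L. Smallest-last ordering and clustering and graph coloring algorithms. *JACM*, 1983.
- Parafita, Á., Garriga, T., Brando, A., and Cazorla, F. J. Practical do-Shapley explanations with estimand-agnostic causal inference. *NeurIPS*, 2025.
- Sontag, E. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Science*, 2002.
- Uribarri, G. and Matakos, A. The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.
- Witter, R. T., Parafita, Á., Garriga, T., Muschalik, M., Fumagalli, F., Brando, A., and Rosenblatt, L. Exactly computing do-Shapley values. arXiv:2602.07203, 2026.

## A Delayed Proofs

For a given query, we write $a_j=1$ if feature $j$ is free and $a_j=0$ otherwise.

### A.1 Proof of Lemma 2.3

Features outside $U$ are fixed at $0$ in every query considered here.

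If $j$ is a parent of $Y$, then no member of $O$ has a path to $Y$ in $G[U\cup\{Y\}]$. So $f(\{j\}\cup B\cup R)$ does not depend on $R$, as claimed. If $j$ has no child in $U\cup\{Y\}$, then $N=\emptyset$ and $f(\{j\}\cup R)=f(R)$.

In the remaining case, $j$ has a child in $U$ and is not a parent of $Y$. Then $N\cup\{j\}$ contains every parent in $U$ of each of its members. Also, no member of $O\cup\{Y\}$ is a child of $j$.

Identify a state $z$ of $N$ with the set of features that equal $1$. For $A\subseteq N\cup\{j\}$ and $R\subseteq O$, the truncated factorization gives
$$f(A\cup R)=\sum_{z\subseteq N}\mu_A(z)F_R(z).\tag{2}$$
Here $\mu_A$ is the interventional law of $X_N$. It does not depend on $R$, since $N\cup\{j\}$ has no parents in $O$. The quantity $F_R(z)$ is the mean of $Y$ when $X_N$ is set to $z$ and $R$ is free. It does not depend on $A$ or $X_j$, since $j$ has no child in $O\cup\{Y\}$.

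For $C\subseteq N$, we have $\mu_C(z)=0$ unless $z\subseteq C$. By positivity, $\mu_C(C)>0$. So the matrix $(\mu_C(z))_{C,z\subseteq B}$ is triangular with nonzero diagonal. The laws $\mu_C$ with $C\subseteq B$ are therefore a basis for the functions supported on subsets of $B$.

The law $\mu_{B\cup\{j\}}$ is such a function, so $\mu_{B\cup\{j\}}=\sum_{C\subseteq B}\beta_B(C)\mu_C$ for some $\beta_B$. Substituting into (2) proves the lemma. ∎

### A.2 Running Time in Corollary 3.2

Order the features from latest to earliest time. By the proof of (1), each $N_t$ has bounded size and lies within undirected distance $L+1$ of $j_t$. Run Algorithm 1 with $\mathcal R$ equal to all subsets of $O_t=U_{t-1}\setminus N_t$. Correctness and the bound $1+\sum_t3^{|N_t|}$ are unchanged.

We store the restriction $f_t$ of $f$ to subsets of $U_t$ implicitly. If $j_t$ is a parent of $Y$, then $f_t$ is a table indexed by subsets of $N_t\cup\{j_t\}$. Otherwise,
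$$f_t(A)=\sum_{C\subseteq N_t}K_t\big(A\setminus O_t,\,C\big)\,f_{t-1}\big(C\cup(A\cap O_t)\big).$$
Here, for $B\subseteq N_t$, we set $K_t(B,C)=\mathbb 1[B=C]$ and $K_t(B\cup\{j_t\},C)=\hat\beta_B(C)$, the latter read as zero unless $C\subseteq B$.

Unrolling this recursion writes $f_t$ as a sum of products of at most $t$ tables. The variables are copies of membership bits. Each feature lies in boundedly many footprints, so it has boundedly many copies. Two variables in one table belong to features at distance at most $2L+2$.

Take a bounded-width tree decomposition of $G$. Replace each bag by all variables of the features within distance $2L+2$ of that bag. Balls are connected and have bounded size, so this is a bounded-width tree decomposition of the sum-product. The same holds for a product of two copies of it. Variable elimination (Dechter, 1999) evaluates such expressions in polynomially many operations, with any bits fixed and the others summed.

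To extend a partial row basis, compute $\sum_R\langle w,\rho_B(R)\rangle^2$ for each $w$ in a basis of its orthogonal complement. Expanding the square gives boundedly many expressions of the above kind. If all these sums vanish, the row basis is complete. Otherwise, choose a positive sum and fix the bits of $R$ one at a time while keeping it positive. This finds a new independent row.

Finally, evaluate $\sum_{A\ni i}f(A)\xi^{|A|}$ and $\sum_{A\not\ni i}f(A)\xi^{|A|}$ at $d+1$ values of $\xi$, and interpolate. The value $\phi_i$ is a known linear combination of the coefficients. ∎

### A.3 Proof of Proposition 3.3

We first bound $\beta_B$ when $j$ is not a parent of $Y$. In the notation of A.1, the point mass at $z$ satisfies
$$\delta_z=\frac{1}{\mu_z(z)}\Big(\mu_z-\sum_{z'\subsetneq z}\mu_z(z')\delta_{z'}\Big),\qquad\mu_z(z)\ge\eta^{|z|}.$$
Let $M_s$ be the largest $\ell_1$ norm of the coefficients of $\delta_z$ in the basis $(\mu_C)$, over $|z|\le s$. Then $M_0=1$ and $M_s\le2\eta^{-s}M_{s-1}$. Since $\mu_{B\cup\{j\}}$ is a convex combination of point masses, $\|\beta_B\|_1\le M:=(2/\eta)^{\kappa^2}$.

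In the variant, choose a basis of maximum volume among the approximate rows $\hat\rho_B(R)$. This is a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, each row can be written as $\hat\rho_B(R)=\sum_i\lambda_i\hat\rho_B(R_i)$ with $|\lambda_i|\le1$. Record $\sum_i\lambda_i\hat y_i$, where the $\hat y_i$ are the answers received.

Suppose all earlier values have error at most $E\ge\zeta$. The true value at $R$ is within $ME$ of $\langle\beta_B,\hat\rho_B(R)\rangle$. Each $\hat y_i$ is within $\zeta+ME$ of $\langle\beta_B,\hat\rho_B(R_i)\rangle$. The new error is therefore at most
$$ME+2^\kappa(\zeta+ME)\le3\cdot2^\kappa ME.$$
If $j$ is a parent of $Y$, the new error is at most $\zeta$. After $d$ steps, every value has error at most $\zeta(3\cdot2^\kappa M)^d$. Each $\phi_i$ is an average of differences of two values, which at most doubles this bound. ∎

### A.4 Proof of Lemma 4.1

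Let $i$ be a feature whose membership is fixed in $Q_\ell$. Its nonzero marginal contributions to $\mathbb 1_{Q_\ell}$ all equal $1$ or all equal $-1$, and there is at least one. Every Shapley weight is at least $2^{1-d}/d>2\cdot4^{-d}$. So $\phi_i$ differs by more than $2\alpha4^{-d}$ between $\nu_0$ and $\nu_\ell$, and no output is acceptable for both.

Run the algorithm on both games with the same random bits. With probability at least $1-2\delta$, both runs succeed and hence have different outputs. This requires the run on $\nu_0$ to query a member of $Q_\ell$. Summing over the disjoint sets $Q_\ell$ proves the lemma. ∎

### A.5 Proof of Theorem 4.2

Use the states $\{-1,0,1\}$. The base model has independent uniform features and $Y=0$.

Fix a class with live set $A$ and basis $\underline S$. Every member of $A\cup\underline S$ has a child in $A\cup\{Y\}$, and we let it choose one. The chosen edges form a tree directed toward $Y$, in which the members of $\underline S$ are leaves. Let $\mathrm{In}(v)$ be the nodes that chose $v$. Define
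$$s_j=X_j\quad(j\in A),\qquad s_j=1-\tfrac32X_j^2\quad(j\in\underline S),$$
so that $|s_j|\le1$. Let the features outside $A$ be independent and uniform. For $v\in A$ and $\sigma\in\{-1,0,1\}$, set
$$\Pr(X_v=\sigma\mid\mathrm{pa}(v))=\frac13\Big(1+\frac\sigma2\prod_{j\in\mathrm{In}(v)}s_j\Big)\ge\frac16.$$
Finally, let $Y=\prod_{j\in\mathrm{In}(Y)}s_j$.

Under any intervention, disjoint subtrees are independent. Hence
$$\mathbb E s_j=1-a_j\quad(j\in\underline S),\qquad\mathbb E s_v=\frac{a_v}3\prod_{j\in\mathrm{In}(v)}\mathbb E s_j\quad(v\in A).$$
Multiplying along the tree gives
$$\nu(S)=3^{-|A|}\,\mathbb 1\big[\underline S\subseteq S\subseteq[d]\setminus A\big].$$
The $r$ classes are disjoint subcubes. They are proper because $A\cup\underline S$ contains the parents of $Y$. Apply Lemma 4.1 with $\alpha=3^{-d}$. ∎

### A.6 Proof of Theorem 4.3

**The sources.** Let $I=I_1\cup\dots\cup I_n$ and fix a secret $b\in\{0,1\}^I$. The sources are independent fair coins. For $c\in I$, let $\chi_c=X_c$ if $b_c=1$, and $\chi_c=\frac12-X_c$ if $b_c=0$. In both cases,
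$$|\chi_c|\le1,\qquad\mathbb E\chi_c=\tfrac12\,\mathbb 1[a_c=b_c].\tag{3}$$

**The two paths.** With the convention $X_{u_0}=1$, define
$$s_i=X_{u_{i-1}}\prod_{c\in I_i}\chi_c,\qquad g_i=\frac{2+s_i}4,\qquad h_i=1-\frac{X_{u_i}}{2g_i}.$$
Then $g_i\in[\frac14,\frac34]$ and $|h_i|\le1$. With the convention $X_{v_{n+1}}=X_{u_n}$, the mechanisms are
$$\Pr(X_{u_i}=1\mid\mathrm{pa})=g_i,\qquad\Pr(X_{v_i}=1\mid\mathrm{pa})=\frac{2+h_iX_{v_{i+1}}}4,\qquad Y=X_{v_1}.$$
Each mechanism uses only parents in $G_{n,k}$, and the model is $\frac14$-positive.

**Expanding the lower path.** Fix any intervention, and condition on the sources and the upper path. The conditional means $m_i$ of $X_{v_i}$ satisfy $m_i=a_{v_i}(\frac12+\frac14h_im_{i+1})$, with $m_{n+1}=X_{u_n}$. Therefore
$$\mathbb EY=\frac12\sum_{\ell=1}^n4^{1-\ell}\Big(\prod_{i\le\ell}a_{v_i}\Big)\,\mathbb E\Big[\prod_{i<\ell}h_i\Big]+4^{-n}\Big(\prod_{i\le n}a_{v_i}\Big)\,\mathbb E\Big[X_{u_n}\prod_{i\le n}h_i\Big].\tag{4}$$

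**Averaging the upper path.** Let $\mathcal F_i$ be generated by all sources and $X_{u_1},\dots,X_{u_i}$. If $u_i$ is fixed, then $X_{u_i}=0$ and $h_i=1$. If it is free, then $X_{u_i}=1$ with probability $g_i$ given $\mathcal F_{i-1}$. In both cases,
$$\mathbb E[h_i\mid\mathcal F_{i-1}]=1-\frac{a_{u_i}}2,\tag{5}$$
$$\mathbb E[X_{u_i}h_i\mid\mathcal F_{i-1}]=a_{u_i}\Big(g_i-\frac12\Big)=\frac{a_{u_i}}4X_{u_{i-1}}\prod_{c\in I_i}\chi_c.\tag{6}$$
Applying (5) from the largest index down gives $\mathbb E\prod_{i<\ell}h_i=\prod_{i<\ell}(1-a_{u_i}/2)$. So the sum over $\ell$ in (4) is a game $\nu_0$ that does not depend on $b$. It is itself the value function of a $\frac14$-positive model: take any $b$ and make $v_n$ a fair coin.

Applying (6) for $i=n,\dots,1$, and then (3), evaluates the last term of (4). We obtain
$$\nu_b=\nu_0+16^{-n}2^{-kn}\,\mathbb 1\big[\text{all $u_i$ and $v_i$ are free, and }a_I=b\big].$$
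Each of the $2^{kn}$ secrets thus changes the value of exactly one coalition, and these coalitions are distinct. The size of the change is $2^{-(k+4)n}\ge4^{-d}$. Apply Lemma 4.1 with $\alpha=4^{-d}$, and note that $kn=dk/(k+2)$ and $r\le2^d$. ∎

### A.7 Proof of Proposition 4.4

**At least $d$ queries.** Let every feature choose one child, which gives a spanning tree. Define $\mathrm{In}(v)$ as in A.5, and let $\pi_j$ be the set of features on the tree path from $j$ to $Y$. For $\theta\in(\frac14,\frac12)^d$, set
$$\Pr(X_v=1\mid\mathrm{pa})=\theta_v+\frac1{4d}\sum_{j\in\mathrm{In}(v)}X_j,\qquad Y=\frac1{4d}\sum_{j\in\mathrm{In}(Y)}X_j.$$
Then
$$\nu(S)=\sum_j\frac{\theta_j}{(4d)^{|\pi_j|}}\,\mathbb 1[S\cap\pi_j=\emptyset],\qquad\phi_i=-\sum_{j:\,i\in\pi_j}\frac{\theta_j}{|\pi_j|\,(4d)^{|\pi_j|}}.$$
The map $\theta\mapsto\phi$ is linear, triangular and invertible. Each query is linear in $\theta$. After fewer than $d$ queries, some small nonzero change of $\theta$ preserves every answer, and this change alters $\phi$.

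**At least $2^\Delta$ queries.** Let $v$ have $\Delta$ parents. Make them independent fair coins, fix $b\in\{0,1\}^{\mathrm{pa}(v)}$, and put $\chi=\prod_{c\in\mathrm{pa}(v)}\chi_c$, with $\chi_c$ as in A.6.

If $v=Y$, set $Y=\chi$. Otherwise, let $v$ equal $1$ with probability $(2+\chi)/4$, and fix a path from $v$ to $Y$. Each later feature on the path equals $1$ with probability $(2+X_{\rm prev})/4$, where $X_{\rm prev}$ is its predecessor, and $Y$ copies the last feature. All other features are fair coins.

The base model replaces $\chi$ by $0$. By (3), the two games differ by a nonzero multiple of the indicator that the path is free and $a_{\mathrm{pa}(v)}=b$. These $2^\Delta$ subcubes are disjoint, so Lemma 4.1 applies. ∎

### A.8 Proofs for Section 5

*Proof of Proposition 5.1.* It suffices to prove Lemma 2.3 for the new footprints. If $Y\in W$, then $O$ contains no ancestor of $Y$ in $G[U\cup\{Y\}]$. If $W=\emptyset$, then freeing $j$ has no effect. Both cases are as in A.1.

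Otherwise $W=N\cup\{j\}$. Let $N_2$ be the binary members of $N$. The set $W$ has no parent in $O$, and shares no latent parent with $O\cup\{Y\}$. Every edge from $W$ to $O\cup\{Y\}$ starts in $N_2$. So (2) holds with $\mu_A$ the law of $X_{N_2}$.

By the positivity hypothesis, the laws $\mu_C$ with $C\subseteq B\cap N_2$ are a triangular basis for the functions supported on subsets of $B\cap N_2$. The law $\mu_{B\cup\{j\}}$ is such a function, and we conclude as in A.1. ∎

*Proof of Theorem 5.2.* We use the following form of Bézout's inequality (see Kemper, 1996). If $g_1,\dots,g_D\in\mathbb R[\theta_1,\dots,\theta_D]$ are algebraically independent, then
$$[\mathbb R(\theta):\mathbb R(g_1,\dots,g_D)]\le\prod_i\deg g_i.$$

By the truncated factorization, each $\nu(S)$ is a polynomial of degree at most $d+1$ in the parameter vector $\theta$. Let $K\subseteq\mathbb R(\theta)$ be the field that these polynomials generate over $\mathbb R$. Choose a transcendence basis $\nu(S_1),\dots,\nu(S_s)$ of $K$, where $s\le D$, and let $K_0$ be the field it generates.

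Complete this basis to a transcendence basis of $\mathbb R(\theta)$ using a set $\theta'$ of $D-s$ coordinates. Since $K$ is algebraic over $K_0$, the coordinates $\theta'$ remain algebraically independent over $K$. Hence
$$[K:K_0]=[K(\theta'):K_0(\theta')]\le[\mathbb R(\theta):K_0(\theta')]\le(d+1)^s.$$

Starting from $K_0$, repeatedly adjoin a value $\nu(S)$ that is not in the current field. Each step at least doubles the degree over $K_0$, so we reach $K$ within $s\log_2(d+1)$ steps. The chosen values $y$ generate $K$, and there are at most $D(1+\log_2(d+1))$ of them.

Each $\phi_i$ lies in $K$. Taking a common denominator gives $\phi_i=P_i(y)/P_0(y)$, where $P_0(y(\theta))$ is a nonzero polynomial in $\theta$. The equation $P_0(y)\phi_i=P_i(y)$ is then a polynomial identity, so it holds for every model. The zero set of a nonzero polynomial has Lebesgue measure zero. ∎
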